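\documentclass[11pt,reqno,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newenvironment{proof}{\noindent Proof:}{\quad \hfill $\Box$\vspace{2ex}}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\lx}{L^2_{\rho_X}}

\title{A Maximum Principle for $\ell^1$-Regularized Least Square Regression: A Short Proof of the Song--Zhang Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song and Zhang derived a learning rate for $\ell^1$-regularized kernel regression from a representer theorem in a Banach space of measures and a covering number estimate of the sampling error. We give a short proof that needs neither. Their condition on the kernel yields a maximum principle, which bounds the squared Hilbert space norm of the estimator by a constant times the $\ell^1$ norm of its coefficients. The penalty then absorbs the sampling error, and only one sample mean has to be estimated. The Lipschitz, covering and denseness hypotheses can all be dropped for continuous kernels.

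\vspace*{0.2cm}

\noindent{\bf Keywords}: $\ell^1$-regularization, least square regression, learning rate, maximum principle, integral operators
\end{abstract}

\section{Introduction}

Song and Zhang \cite{SZ} estimated the learning rate of $\ell^1$-regularized least square regression for a class of kernels introduced in \cite{SZH}. This note gives a simpler, self-contained proof of their theorem.

Let $X$ be a compact metric space and let $\rho$ be a Borel probability measure on $X\times[-M,M]$, $M>0$, with marginal $\rho_X$ and regression function $f_\rho(x):=\int y\,d\rho(y|x)$. Let $K$ be a continuous symmetric positive-definite kernel on $X$, and write $k_x:=K(x,\cdot)$. Given independent samples $\bz:=((x_j,y_j))_{j=1}^m$ from $\rho$ and $\lambda>0$, the estimator is $f_{\bz,\lambda}:=\sum_{j=1}^m c_jk_{x_j}$, where $\vc$ is any solution of
\begin{equation}\label{scheme}
\min_{\vc\in\bR^m}\ \frac1m\sum_{i=1}^m\Bigl(\sum_{j=1}^mc_jK(x_j,x_i)-y_i\Bigr)^2+\lambda\|\vc\|_1.
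\end{equation}
With $\cE(f):=\int(f(x)-y)^2d\rho$, the quantity to be bounded is
$$
\cE(f_{\bz,\lambda})-\cE(f_\rho)=\|f_{\bz,\lambda}-f_\rho\|_\rho^2.
$$
Here $\|\cdot\|_\rho$ and $\langle\cdot,\cdot\rangle_\rho$ denote the norm and inner product of $\lx$.

Two assumptions of \cite{SZ} are kept throughout. The first is that for all pairwise distinct points $\bt=(t_1,\dots,t_n)$ of $X$, the matrix $K[\bt]:=(K(t_j,t_i))_{i,j=1}^n$ is nonsingular and
\begin{equation}\label{lebesgue}
\|K[\bt]^{-1}K_\bt(x)\|_1\le1\ \mbox{ for all }x\in X,\quad\mbox{where }K_\bt(x):=(K(x,t_i))_{i=1}^n.
\end{equation}
The kernel $e^{-|x-t|}$ on a compact interval is an example \cite{SZH}. The second is that
\begin{equation}\label{source}
f_\rho=L_K^sh\ \mbox{ for some }s>0,\ h\in\lx,\quad\mbox{where }L_K\varphi:=\int_X\varphi(t)k_t\,d\rho_X(t).
\end{equation}
Song and Zhang assume in addition that the $k_x$ span a dense subspace of $C(X)$, that $K$ is Lipschitz of order $\alpha>0$, and that $X$ can be covered by $O(r^{-\eta})$ balls of radius $r$ for some $\eta>0$. Put $\beta:=1/(1+\eta/\alpha)$. Their main result \cite[Theorem 3.5]{SZ} states that the choice
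\begin{equation}\label{choice}
\lambda=m^{-\frac\beta2\frac{1+s}{1+2s}}
\end{equation}
gives, with confidence $1-\delta$ and a constant $C$ independent of $m$ and $\delta$,
\begin{equation}\label{rate}
\cE(f_{\bz,\lambda})-\cE(f_\rho)\le
\begin{cases}
Cm^{-\frac{\beta s}{1+2s}}\log\frac{2+2m}{\delta},&0<s<1,\\[1ex]
Cm^{-\frac\beta3}\log\frac{1+m}{\delta},&s\ge1.
\end{cases}
\end{equation}

The proof in \cite{SZ} splits the error into a sampling error, a hypothesis error and a regularization error. To remove the hypothesis error, it builds a reproducing kernel Banach space from Borel measures and proves a representer theorem there, using results of \cite{SZH} on minimal norm interpolation. The sampling error is split once more, and its harder part is quoted from the covering argument of Xiao and Zhou \cite{XZ}. Other analyses of (\ref{scheme}) use refined concentration estimates \cite{SFZ}, a stepping stone technique \cite{GS}, or sharper entropy bounds \cite{SHFS}. They do not require (\ref{lebesgue}), but they too control the sampling error through covering numbers.

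We work instead in the reproducing kernel Hilbert space $\cH$ of $K$, with norm $\|\cdot\|_K$. In the integral operator approach to regularization networks \cite{DeVito,SmaleZhou}, the sampling error at every $f\in\cH$ is of order $m^{-1/2}(1+\|f\|_K^2)$, and no covering is needed. The obstacle to using this for (\ref{scheme}) is that the obvious bound on $\|f_{\bz,\lambda}\|_K^2$ is quadratic in $\|\vc\|_1$, while the penalty is linear. Our main observation is that under (\ref{lebesgue}) every minimizer satisfies the linear bound
\begin{equation}\label{key}
\|f_{\bz,\lambda}\|_K^2\le M\|\vc\|_1.
\end{equation}
The sampling error can therefore be absorbed into the penalty, a step familiar from the theory of the lasso \cite[Chapter 6]{BvdG}.

We prove (\ref{key}) in Section 2 and deduce (\ref{rate}) in Section 3. Apart from basic Hilbert space theory, the only result quoted is McDiarmid's inequality. One lemma goes beyond the argument of \cite{SZ}. For $s>1$, the regularization error is bounded there by $O(\lambda)$, which yields (\ref{rate}) for $\lambda=m^{-\beta/3}$ but not for the larger value (\ref{choice}). We cover both choices, and Lemma \ref{smooth} is needed only for the larger one.

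\section{Norm Estimates by a Maximum Principle}

In this section we draw from (\ref{lebesgue}) the properties of the estimator that the error analysis requires. Recall that $u(x)=\langle u,k_x\rangle_K$ for $u\in\cH$, and let $\|\cdot\|_\infty$ be the maximum norm on $X$. The first assertion of the next lemma is due to \cite{SZH} (see also \cite[Lemma 2.3]{SZ}). The second leads to (\ref{key}). Both come from one identity.

\begin{lem}\label{maximum}
Let $S\subseteq X$ be finite and nonempty, and let $u=\sum_{t\in S}a_tk_t$. Then $\|u\|_\infty=\max_{t\in S}|u(t)|$. Moreover, $a_xu(x)\ge0$ at every $x\in S$ with $|u(x)|=\|u\|_\infty$.
\end{lem}
\begin{proof}
Fix $x\in X$, and put $a_x:=0$ if $x\notin S$. Let $p=\sum_{t\in S\setminus\{x\}}w_tk_t$ be the orthogonal projection of $k_x$ onto the span of $\{k_t:t\in S\setminus\{x\}\}$. The normal equations and (\ref{lebesgue}) give $\sum_t|w_t|\le1$, and $p\ne k_x$ because kernel matrices are nonsingular. By orthogonality,
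$$
u(x)-\sum_{t\in S\setminus\{x\}}w_tu(t)=\langle u,k_x-p\rangle_K=a_x\|k_x-p\|_K^2.
$$
If $x\notin S$, the right side vanishes, so $|u(x)|\le\max_{t\in S}|u(t)|$. If $|u(x)|=\|u\|_\infty$, the left side multiplied by $u(x)$ is nonnegative, so $a_xu(x)\ge0$.
\end{proof}

From now on, $\vc$ is a minimizer of (\ref{scheme}), in which the sampling points may repeat. We write
$$
f:=f_{\bz,\lambda},\qquad P:=\lambda\|\vc\|_1,\qquad v:=\frac2m\sum_{i=1}^m(y_i-f(x_i))k_{x_i}.
$$

\begin{lem}\label{minimizer}
We have $\|v\|_\infty\le\lambda$, $\ \langle v,f\rangle_K=P\le M^2$, and $\|f\|_K^2\le M\|\vc\|_1$.
\end{lem}
\begin{proof}
Comparing $\vc$ with $0$ in (\ref{scheme}) gives $P\le M^2$. The derivative of the quadratic term of (\ref{scheme}) with respect to $c_j$ is $-v(x_j)$. Minimality in $c_j$ thus gives the usual optimality conditions
$$
|v(x_j)|\le\lambda,\qquad c_jv(x_j)=\lambda|c_j|.
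$$
The first implies $\|v\|_\infty\le\lambda$ by Lemma \ref{maximum}. Summing the second over $j$ gives $\langle v,f\rangle_K=P$.

If $c_j\ne0$, then $|v|$ attains its maximum at $x_j$, and $v(x_j)$ has the sign of $c_j$. After repeated points are collected, the coefficient of $k_{x_j}$ in $v$ is a positive multiple of $\bar y_j-f(x_j)$, where $\bar y_j$ is the average of those $y_i$ with $x_i=x_j$. By Lemma \ref{maximum}, $c_j(\bar y_j-f(x_j))\ge0$. Hence
$$
\|f\|_K^2=\sum_{j=1}^mc_jf(x_j)\le\sum_{j=1}^mc_j\bar y_j\le M\|\vc\|_1,
$$
as claimed.
\end{proof}

\section{Error Analysis by Integral Operators}

Put $\kappa:=\max_{x\in X}\sqrt{K(x,x)}$. The operator $L_K$ maps $\lx$ into $\cH$, and the reproducing property gives
\begin{equation}\label{adjoint}
\langle u,L_K\varphi\rangle_K=\langle u,\varphi\rangle_\rho,\qquad\|u\|_\rho\le\|u\|_\infty\le\kappa\|u\|_K\qquad(u\in\cH,\ \varphi\in\lx).
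\end{equation}
Thus $L_K$ is a positive self-adjoint operator on $\cH$ as well as on $\lx$. Its empirical version on $\cH$ is $L_\bx u:=\frac1m\sum_{j=1}^mu(x_j)k_{x_j}$. The sample enters our bounds only through the number
$$
\varepsilon:=\biggl(\|L_\bx-L_K\|_{\rm HS}^2+\Bigl\|\frac1m\sum_{j=1}^my_jk_{x_j}-L_Kf_\rho\Bigr\|_K^2\biggr)^{1/2},
$$
where $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm of operators on $\cH$.

The estimate of $\varepsilon$ is standard \cite{DeVito,SmaleZhou}, and we include its proof. McDiarmid's inequality \cite{McD} says that if a function $F$ of $m$ independent random variables changes by at most $b$ when any one of them is replaced, then $F\le\mathbb EF+b\sqrt{(m/2)\log(1/\delta)}$ with probability at least $1-\delta$.

\begin{lem}\label{sampling}
Let $B:=\kappa\sqrt{\kappa^2+M^2}$ and $0<\delta<1$. With confidence $1-\delta$,
$$
\varepsilon^2\le\frac{4B^2}m\log\frac2\delta.
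$$
\end{lem}
\begin{proof}
The pairs $\xi_j:=(k_{x_j}\otimes k_{x_j},\,y_jk_{x_j})$ are independent random vectors in the Hilbert space ${\rm HS}(\cH)\oplus\cH$, with norm at most $B$ and mean $(L_K,L_Kf_\rho)$. We have $\varepsilon=\|\frac1m\sum_j(\xi_j-\mathbb E\xi_j)\|$. Hence $\mathbb E\varepsilon^2\le B^2/m$, and replacing one sample changes $\varepsilon$ by at most $2B/m$. With confidence $1-\delta$, therefore,
$\varepsilon\le Bm^{-1/2}(1+\sqrt{2\log(1/\delta)})\le2B\sqrt{\log(2/\delta)/m}$.
\end{proof}

The remaining lemmas are deterministic. The first compares $f$ with an arbitrary element of $\cH$.

\begin{lem}\label{comparison}
For every $g\in\cH$,
$$
\|f-f_\rho\|_\rho^2+P\le\|g-f_\rho\|_\rho^2+\langle v,g\rangle_K+3\varepsilon\bigl(1+\|f\|_K^2+\|g\|_K^2\bigr).
$$
\end{lem}
\begin{proof}
Since $v/2=\frac1m\sum_jy_jk_{x_j}-L_\bx f$, the definition of $\varepsilon$ and the Cauchy--Schwarz inequality give
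\begin{equation}\label{gradient}
\|2L_K(f_\rho-f)-v\|_K\le2\varepsilon(1+\|f\|_K^2)^{1/2}.
\end{equation}
Expanding the square and using (\ref{adjoint}) and (\ref{gradient}), we obtain
\begin{align*}
\|f-f_\rho\|_\rho^2-\|g-f_\rho\|_\rho^2&\le2\langle f_\rho-f,g-f\rangle_\rho=\langle2L_K(f_\rho-f),g-f\rangle_K\\
&\le\langle v,g-f\rangle_K+\varepsilon\bigl(1+\|f\|_K^2+\|g-f\|_K^2\bigr).
\end{align*}
It remains to use $\langle v,f\rangle_K=P$ and $\|g-f\|_K^2\le2\|f\|_K^2+2\|g\|_K^2$.
\end{proof}

Let $0<\lambda\le1$ and set
$$
\tau:=\lambda^{\frac1{1+s}},\qquad\omega:=\frac\varepsilon\lambda,\qquad J:=L_K(L_K+\tau I)^{-1}.
$$
Both $J$ and $I-J=\tau(L_K+\tau I)^{-1}$ are self-adjoint contractions, on $\cH$ and on $\lx$. As $t^r\tau^{1-r}\le t+\tau$ for $t\ge0$ and $0<r\le1$, the spectral theorem gives
\begin{equation}\label{spectral}
\|(I-J)L_K^rh\|_\rho\le\tau^r\|h\|_\rho,\qquad0<r\le1.
\end{equation}
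We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $M$, $\kappa$, $s$ and $\|h\|_\rho$. The scale $\tau$ is that of \cite[Lemma 3.2]{SZ}, where a spectral cut-off takes the place of $J$.

\begin{lem}\label{rough}
If $0<s\le1$ then $\|f-f_\rho\|_\rho^2+P\lesssim\tau^{2s}+\omega^2$.
\end{lem}
\begin{proof}
Take $\varphi:=(L_K+\tau I)^{-1}f_\rho$ and $g:=L_K\varphi=Jf_\rho$. Then $\|g\|_\rho\le\|f_\rho\|_\rho\le M$. By (\ref{spectral}),
$$
\|g-f_\rho\|_\rho=\tau\|\varphi\|_\rho\le\tau^s\|h\|_\rho,\qquad\mbox{so that}\qquad\lambda\|\varphi\|_\rho\le\tau^{2s}\|h\|_\rho.
$$
By (\ref{adjoint}) and Lemma \ref{minimizer},
$$
\langle v,g\rangle_K=\langle v,\varphi\rangle_\rho\le\lambda\|\varphi\|_\rho,\qquad\|g\|_K^2=\langle g,\varphi\rangle_\rho\le M\|\varphi\|_\rho,\qquad\lambda\|f\|_K^2\le MP.
$$
Insert these bounds into Lemma \ref{comparison}. Since $\varepsilon=\omega\lambda$ and $\lambda\le\tau^{2s}$, we get
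\begin{equation}\label{absorb}
\|f-f_\rho\|_\rho^2+P\le C_0(1+\omega)\tau^{2s}+3M\omega P,
\end{equation}
where $C_0$ depends only on $M$ and $\|h\|_\rho$. Now $\omega\tau^{2s}\le\tau^{2s}+\omega^2$, and $P\le M^2$ gives
$$
3M\omega P\le\tfrac12(1+9M^2\omega^2)P\le\tfrac12P+\tfrac92M^4\omega^2.
$$
Moving $P/2$ to the left side of (\ref{absorb}) finishes the proof.
\end{proof}

Lemmas \ref{sampling} and \ref{rough} already suffice for (\ref{rate}) when $s\le1$, and hence for all $s\ge1$ with $\lambda=m^{-\beta/3}$. To allow the value (\ref{choice}) for $s>1$, we make a different choice of $g$. It relies on an idea from Hunt's potential theory \cite{Hunt}: a maximum principle makes the resolvent contractive in the maximum norm.

\begin{lem}\label{smooth}
If $1<s\le2$ then $\|f-f_\rho\|_\rho^2\lesssim\tau^{2s}+\omega^2$.
\end{lem}
\begin{proof}
We first show that $\|Jv\|_\infty\le\lambda$. Let $\bt$ be any finite sequence in $X$, define $L_\bt$ in the same way as $L_\bx$, and put $u:=L_\bt(L_\bt+\tau I)^{-1}v$. Then $\tau u=L_\bt(v-u)$. By Lemma \ref{maximum}, some point $t$ of $\bt$ satisfies $|u(t)|=\|u\|_\infty$ and $(v(t)-u(t))u(t)\ge0$. Hence $\|u\|_\infty\le|v(t)|\le\lambda$. By Lemma \ref{sampling}, there are sequences $\bt$ along which $L_\bt\to L_K$ in operator norm. With $v$ held fixed, $u$ then tends to $Jv$ in $\cH$, and so uniformly. This proves the claim.

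Write $f_\rho=L_K\varphi\in\cH$ with $\varphi:=L_K^{s-1}h$, and take $g:=Jf+(I-J)f_\rho$. We bound in turn the three terms on the right side of Lemma \ref{comparison}.

For the first, note that $\tau\ge\sqrt\lambda$ and, by Lemma \ref{minimizer}, $1+\|f\|_K^2\lesssim1/\lambda$. Thus (\ref{gradient}) gives
$$
\|g-f_\rho\|_\rho=\|J(f-f_\rho)\|_\rho\le\frac{\|L_K(f-f_\rho)\|_\rho}\tau\le\frac{\lambda/2+\kappa\varepsilon(1+\|f\|_K^2)^{1/2}}\tau\lesssim\tau^s+\omega.
$$
For the second, (\ref{adjoint}), the claim and (\ref{spectral}) with $r=s-1$ give
$$
\langle v,g\rangle_K=\sum_{j=1}^mc_j(Jv)(x_j)+\langle v,(I-J)\varphi\rangle_\rho\le P+\lambda\tau^{s-1}\|h\|_\rho=P+\tau^{2s}\|h\|_\rho.
$$
For the third, Lemma \ref{rough} with $(1,\varphi)$ in place of $(s,h)$ gives $P\lesssim\lambda+\omega^2$. Since also $P\le M^2$, we have $P\lesssim\lambda+\omega$. As $\|g\|_K\le\|f\|_K+\kappa\|\varphi\|_\rho$ and $\lambda\le\tau^s$, it follows that
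$$
\varepsilon\bigl(1+\|f\|_K^2+\|g\|_K^2\bigr)\lesssim\varepsilon\bigl(1+\|f\|_K^2\bigr)\le\omega(\lambda+MP)\lesssim\omega\lambda+\omega^2\lesssim\tau^{2s}+\omega^2.
$$
After these bounds are substituted, $P$ cancels from the two sides of Lemma \ref{comparison}, and the result follows.
\end{proof}

We can now state the learning rate. The hypotheses of \cite{SZ} include those used here, since a symmetric Lipschitz kernel is continuous. So the case $\beta=1/(1+\eta/\alpha)$ below contains \cite[Theorem 3.5]{SZ}.

\begin{thm}\label{main}
Let $K$ be a continuous symmetric positive-definite kernel on a compact metric space $X$ satisfying (\ref{lebesgue}). Assume that $|y|\le M$ almost surely and that (\ref{source}) holds, and put $\sigma:=\min\{s,2\}$. For $m\ge1$ and $0<\delta<1$, with confidence $1-\delta$,
\begin{equation}\label{general}
\cE(f_{\bz,\lambda})-\cE(f_\rho)\le C\Bigl(\lambda^{\frac{2\sigma}{1+\sigma}}+\frac1{m\lambda^2}\log\frac2\delta\Bigr)
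\end{equation}
for all $0<\lambda\le1$ and all minimizers of (\ref{scheme}). In particular, for every $0<\beta\le1$, the choice (\ref{choice}) yields (\ref{rate}), even with both logarithms replaced by $\log(2/\delta)$. The constants depend only on $M$, $\kappa$, $s$ and $\|h\|_\rho$.
\end{thm}
\begin{proof}
Since $f_\rho=L_K^\sigma(L_K^{s-\sigma}h)$, Lemma \ref{rough} or Lemma \ref{smooth} applies with $\sigma$ in place of $s$. Together with Lemma \ref{sampling}, it gives (\ref{general}).

For the choice (\ref{choice}) we have
$$
\frac1{m\lambda^2}\le\frac1{m^\beta\lambda^2}=m^{-\frac{\beta s}{1+2s}}=\lambda^{\frac{2s}{1+s}},
$$
and this is at most $m^{-\beta/3}$ when $s\ge1$. This bounds both terms of (\ref{general}) when $s\le2$. When $s>2$, the first term is $\lambda^{4/3}$, which is at most $m^{-\beta/3}$ because $\lambda\le m^{-\beta/4}$. Finally, $\log2\le\log\frac2\delta\le\log\frac{1+m}\delta$, and (\ref{rate}) follows.
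\end{proof}

We close with two remarks. First, a smaller $\lambda$ gives a faster rate with no further work. Let $s\le1$, and suppose that $\lambda:=6MB\sqrt{\log(2/\delta)/m}$ is at most $1$. Then $3M\omega\le1$ with confidence $1-\delta$, and (\ref{absorb}) gives
$$
\cE(f_{\bz,\lambda})-\cE(f_\rho)\lesssim\Bigl(\frac1m\log\frac2\delta\Bigr)^{\frac s{1+s}}.
$$
Second, our proof depends on (\ref{lebesgue}), which is restrictive: it fails for Gaussian kernels \cite{LSZ}. For such kernels one should turn to the analyses in \cite{GS,SFZ,SHFS,XZ}.

\end{document}
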